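\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Ni}{\mathbb{N}_i}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oneT}{\mathbf{1}^{\rm T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{A Short Proof of Robust Consensus\\ under Impulsive Channel Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Dasarathan, Tepedelenlio\u{g}lu, Banavar and Spanias for average consensus under impulsive channel noise. The assumptions are theirs: a connected undirected graph, a strictly increasing transmit function, a bounded, odd and strictly increasing receive function, i.i.d.\ symmetric noise, and positive step sizes that are square summable but not summable. Neither continuity of the functions nor any moment of the noise is needed. It is shown that all nodes converge almost surely to one finite random variable, which is unbiased for the initial average and obeys the original mean square error bound. The only limit theorem used is the convergence of $\mathcal{L}_2$ bounded martingales. The rest is a deterministic argument that follows the flow across a single cut at each iteration.
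\end{abstract}

\section{Introduction}
In distributed average consensus, the nodes of a sensor network try to agree on the mean of their measurements by exchanging messages with their neighbours. When the links add noise of finite variance, linear updates with decreasing step sizes achieve agreement \cite{HM,KM}. For impulsive noise, which may have no moments, Dasarathan, Tepedelenlio\u{g}lu, Banavar and Spanias \cite{DTBS} introduced the robust consensus (RC) algorithm, in which each received difference passes through a bounded nonlinearity. Their main result is that the states converge almost surely (a.s.) to a common finite limit. Related nonlinear schemes have since been developed for distributed estimation \cite{JVBSK,BJKV}.

The proof in \cite{DTBS} follows the plan of Kar and Moura \cite{KM}. The conditional drift of a quadratic potential is estimated, a stability criterion for Markov processes \cite{NH} shows that the disagreement vanishes, and a martingale argument shows that the network average converges. The shortest standard alternative known to us replaces the Markov criterion by the Robbins--Siegmund theorem \cite{RS}, as is done for a linear protocol in the recent work \cite{GKSS}. Both routes need a stochastic stability theorem in addition to martingale convergence. For the RC algorithm they also need a lower bound on the nonlinear drift away from consensus.

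In this paper, we show that martingale convergence is enough. After the tail of the noise series is absorbed into the state, we give each set of $k$ out of the $N$ nodes a score: the sum of its deviations from the prospective limit, minus $\eps k(N-k)$. A best set cannot be improved by adding or removing one node. If its score is positive, this forces a gap between the set and its complement, at one of $N-1$ fixed levels. The flow across the gap then lowers the best score by at least a fixed multiple of the step size. This gives Theorems 2, 3 and 4 of \cite{DTBS} (consensus, existence of the limit, and its bias and mean square error) under the original assumptions. Theorem 5 of \cite{DTBS}, on asymptotic normality, is a separate statement with further hypotheses and is not treated here.

The ingredients have precedents. Treating a convergent noise series path by path is classical in stochastic approximation \cite{KC}. Comparing the largest mass carried by $k$ nodes with a concave function of $k$ is the method of Lov\'asz and Simonovits for random walks \cite{LS}. Sorted states and flows across cuts are used for noiseless consensus in \cite{NOOT,HT}, and sums over sets are compared with perimeters in \cite{BBJ}. What we add is the penalized maximum as a potential for the noisy nonlinear recursion, together with the observation that its maximizer supplies the drift bound. We have not found this argument in the literature.

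Section \ref{sec:graph} recalls one identity for cuts, and Section \ref{sec:model} describes the model. The complete proof is in Section \ref{sec:main}. Section \ref{sec:compare} compares it with the earlier ones, and Section \ref{sec:concl} concludes.

\subsection*{Notations and Conventions}
Vectors are set in boldface and their entries in lower case, so that $x_i(t)$ is the $i^{\rm th}$ entry of $\X(t)$. The all-ones vector is $\one$, the Euclidean norm is $\|\cdot\|$, and $|A|$ is the size of a set $A$. Increasing functions are not assumed continuous. They are Borel measurable, so all the expectations below are defined.

\section{Review of Cuts in Network Graphs}\label{sec:graph}
The network is an undirected graph on the node set $\V=\{1,\dots,N\}$, $N\ge2$. Node $i$ has the neighbour set $\Ni$, and $d_{\max}=\max_i|\Ni|$. The cut of $A\subseteq\V$ is
\[
\partial A=\{(i,j): i\in A,\ j\in\Ni\setminus A\}.
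\]
In a connected graph, $\partial A$ is nonempty whenever $0<|A|<N$. If $q_{ij}=-q_{ji}$ on every edge, then the edges inside $A$ cancel and
\begin{equation}\label{eq:cut}
\sum_{i\in A}\sum_{j\in\Ni}q_{ij}=\sum_{(i,j)\in\partial A}q_{ij}.
\end{equation}

\section{Sensing and Channel Model}\label{sec:model}
\subsection{Sensing Model}
Node $i$ starts from a measurement $x_i(0)\in\R$, and the target is $\bar x=\oneT\X(0)/N$. The vector $\X(0)$ is arbitrary and fixed. Random measurements that are independent of the channel noise are covered by conditioning on them.

\subsection{Channel Model}
At time $t=0,1,2,\dots$, node $j$ sends $h(x_j(t))$, where $h:\R\to\R$ is the transmit function. Its neighbour $i$ receives $h(x_j(t))+n_{ij}(t)$. There is one noise sample for each time and each ordered pair of neighbours.

\section{Robust Consensus along Sample Paths}\label{sec:main}
\subsection{The RC Algorithm and Its Assumptions}
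With a receive function $f:\R\to\R$ and deterministic step sizes $\alpha(t)$, the algorithm of \cite{DTBS} is
\begin{equation}\label{eq:rc}
x_i(t+1)=x_i(t)-\alpha(t)\sum_{j\in\Ni}f\bigl(h(x_i(t))-h(x_j(t))-n_{ij}(t)\bigr).
\end{equation}
We keep the five assumptions made there.

\noindent\textbf{(A1) Graph:} undirected and connected.\\
\textbf{(A2) Receive function:} $f$ is bounded, odd and strictly increasing.\\
\textbf{(A3) Transmit function:} $h$ is strictly increasing.\\
\textbf{(A4) Noise:} the $n_{ij}(t)$ are independent copies of a real random variable $n$ that has the same law as $-n$.\\
\textbf{(A5) Step sizes:} $\alpha(t)>0$, $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$.

As in \cite{DTBS}, we split each update into its mean and a fluctuation. Let $g(u)=\E[f(u-n)]$. This function is bounded and strictly increasing because $f$ is. It is odd because $g(-u)=-\E[f(u+n)]=-g(u)$. In particular,
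\begin{equation}\label{eq:g}
g\text{ is bounded, odd, nondecreasing, and positive on }(0,\infty).
\end{equation}
Define
\begin{equation}\label{eq:mu}
\mu_i(\x)=\sum_{j\in\Ni}g\bigl(h(x_i)-h(x_j)\bigr).
\end{equation}
With $u_{ij}(t)=h(x_i(t))-h(x_j(t))$ and
\begin{equation}\label{eq:w}
w_i(t)=\sum_{j\in\Ni}\bigl[g(u_{ij}(t))-f(u_{ij}(t)-n_{ij}(t))\bigr],
\end{equation}
the recursion \eqref{eq:rc} becomes
\begin{equation}\label{eq:vec}
\X(t+1)=\X(t)-\alpha(t)\bmu(\X(t))+\alpha(t)\w(t).
\end{equation}

\subsection{A Result on the Convergence of Perturbed Recursions}
Nothing in this subsection is random. We first record the two properties of $\bmu$ that come from \eqref{eq:cut}.

\begin{lem}\label{lem:flow}
Assume \textbf{(A1)}, \textbf{(A3)} and \eqref{eq:g}. Then $\oneT\bmu(\x)=0$ for all $\x$. If $0<|A|<N$ and $x_i\ge b>a\ge x_j$ for all $i\in A$ and $j\notin A$, then
\[
\sum_{i\in A}\mu_i(\x)\ge g\bigl(h(b)-h(a)\bigr)>0.
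\]
\end{lem}
\begin{IEEEproof}
Since $g$ is odd, \eqref{eq:cut} applies to $q_{ij}=g(h(x_i)-h(x_j))$. The cut of $\V$ is empty, which gives the first claim. In the second, $\partial A$ is nonempty and each of its terms is at least $g(h(b)-h(a))$. This number is positive because $h(b)>h(a)$.
\end{IEEEproof}

\begin{thm}\label{thm:det}
Assume \textbf{(A1)}, \textbf{(A3)} and \eqref{eq:g}. Let $\alpha(t)>0$, $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$. Let $\w(t)$ be any vectors for which the series $\sum_t\alpha(t)\w(t)$ converges. Then the solution of \eqref{eq:vec} satisfies
\begin{equation}\label{eq:theta}
\X(t)\to\theta\one,\qquad\text{where}\quad\theta=\bar x+\frac1N\sum_{t\ge0}\alpha(t)\oneT\w(t).
\end{equation}
\end{thm}
\begin{IEEEproof}
Put $\Z(t)=\X(t)-\theta\one+\sum_{s\ge t}\alpha(s)\w(s)$. Then
\begin{equation}\label{eq:z}
\Z(t+1)=\Z(t)-\alpha(t)\bmu(\X(t)).
\end{equation}
We have $\oneT\Z(0)=0$ by the choice of $\theta$, so $\oneT\Z(t)=0$ for all $t$ by Lemma \ref{lem:flow}.

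Fix $\eps>0$. The tail of the series tends to zero, and so does $\alpha(t)\bmu(\X(t))$ because $\bmu$ is bounded. Hence there is a $T$ such that
\begin{equation}\label{eq:close}
|x_i(t)-\theta-z_i(t+1)|\le\eps/2\qquad\text{for all $i$ and all }t\ge T.
\end{equation}
Define the best score
\begin{equation}\label{eq:F}
F(t)=\max_{A\subseteq\V}\Bigl\{\sum_{i\in A}z_i(t)-\eps|A|(N-|A|)\Bigr\}.
\end{equation}
Both $\emptyset$ and $\V$ score zero, so $F(t)\ge0$.

Suppose that $t\ge T$ and $F(t+1)>0$. Let $A$ attain $F(t+1)$ and let $k=|A|$, so that $0<k<N$. Removing a node from $A$, or adding one to it, cannot raise the score. This says that
\[
z_i(t+1)\ge\eps(N-2k+1)\quad(i\in A),\qquad
z_j(t+1)\le\eps(N-2k-1)\quad(j\notin A).
\]
With $c_k=\theta+\eps(N-2k)$, it follows from \eqref{eq:close} that $x_i(t)\ge c_k+\eps/2$ on $A$ and $x_j(t)\le c_k-\eps/2$ off $A$. Lemma \ref{lem:flow} now gives
\begin{equation}\label{eq:delta}
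\sum_{i\in A}\mu_i(\X(t))\ \ge\ \delta:=\min_{0<\ell<N}g\bigl(h(c_\ell+\eps/2)-h(c_\ell-\eps/2)\bigr)>0,
\end{equation}
where $\delta$ does not depend on $t$. The score of $A$ at time $t$ is at most $F(t)$, so \eqref{eq:z} yields $F(t+1)\le F(t)-\delta\alpha(t)$.

We have shown that
\begin{equation}\label{eq:descent}
F(t+1)\le\max\{0,\ F(t)-\delta\alpha(t)\}\qquad\text{for all }t\ge T.
\end{equation}
Since $\sum_t\alpha(t)=\infty$, the sequence $F(t)$ reaches zero and stays there. From then on, the choices $A=\{i\}$ and $A=\V\setminus\{i\}$ in \eqref{eq:F} give $|z_i(t)|\le(N-1)\eps$. By \eqref{eq:close}, $|x_i(t)-\theta|\le N\eps$ for all large $t$. As $\eps$ was arbitrary, the theorem follows.
\end{IEEEproof}

\subsection{Convergence and Mean Square Error of the RC Algorithm}
We use one standard fact \cite[Section 12.1]{W}: a real martingale with bounded second moments converges a.s.\ and in $\mathcal{L}_2$, and its increments are orthogonal. The noise constants of \cite{DTBS} are
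\[
\sigma^2=\sup_{u}{\rm var}[f(u-n)],\qquad
\varrho=\sup_{\x}\sum_{i}\sum_{j\in\Ni}{\rm var}\bigl[f(h(x_i)-h(x_j)-n)\bigr].
\]
They satisfy $\varrho\le Nd_{\max}\sigma^2$, which is finite because $f$ is bounded.

\begin{thm}[{\cite[Theorems 2--4]{DTBS}}]\label{thm:main}
Under \textbf{(A1)}--\textbf{(A5)}, for every $\X(0)\in\R^N$ there is a finite random variable $\theta^*$ such that the RC algorithm \eqref{eq:rc} satisfies
\[
{\rm Pr}\Bigl[\lim_{t\to\infty}\X(t)=\theta^*\one\Bigr]=1.
\]
In particular, the distance from $\X(t)$ to the consensus subspace $\{a\one:a\in\R\}$ tends to zero a.s. Moreover,
\[
\E[\theta^*]=\bar x,\qquad \E[(\theta^*-\bar x)^2]\le\frac{\varrho}{N^2}\sum_{t\ge0}\alpha^2(t).
\]
\end{thm}
\begin{IEEEproof}
Let $\mathcal{F}_t$ be generated by the noise samples before time $t$, so that $\X(t)$ is $\mathcal{F}_t$-measurable. Given $\mathcal{F}_t$, the bracketed terms in \eqref{eq:w} are bounded, centred and independent over all ordered pairs $(i,j)$. Hence
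\begin{equation}\label{eq:mds}
\E[\w(t)\mid\mathcal{F}_t]=\mathbf{0},\qquad \E[(\oneT\w(t))^2]=\E[\|\w(t)\|^2]\le\varrho.
\end{equation}
Each entry of $\sum_{s<t}\alpha(s)\w(s)$ is therefore a martingale with second moment at most $\varrho\sum_s\alpha^2(s)$. So the series $\sum_t\alpha(t)\w(t)$ converges a.s.\ and in $\mathcal{L}_2$.

Since \textbf{(A5)} implies $\alpha(t)\to0$, Theorem \ref{thm:det} applies to almost every sample path. It gives $\X(t)\to\theta^*\one$ with
\[
\theta^*-\bar x=\frac1N\sum_{t\ge0}\alpha(t)\oneT\w(t).
\]
This series converges in $\mathcal{L}_2$, and its terms are centred and orthogonal. Its mean is thus zero, and \eqref{eq:mds} bounds its second moment by $\varrho N^{-2}\sum_t\alpha^2(t)$.
\end{IEEEproof}

\section{Comparison and Examples}\label{sec:compare}
\subsection{Comparison with the Quadratic Potential}
A proof of Theorem \ref{thm:main} by the quadratic potential, in either the Markov or the Robbins--Siegmund form, has five parts:
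\begin{enumerate}
\item a conditional second moment expansion of the disagreement;
\item the identity $\x^{\rm T}\bmu(\x)=\sum_{\{i,j\}}(x_i-x_j)g(h(x_i)-h(x_j))$, summed over the edges;
\item a stochastic stability theorem;
\item martingale convergence of the network average;
\item a positive lower bound on $\x^{\rm T}\bmu(\x)$ over the states that the process can visit while staying away from consensus.
\end{enumerate}
Our proof keeps part 4, applied to each entry of the noise series, and uses the cancellation \eqref{eq:cut} in place of part 2. Part 3 is not needed. Parts 1 and 5 give way to the single comparison that leads to \eqref{eq:delta}.

Part 5 is a real issue under \textbf{(A3)}. The stability criterion is quoted in \cite{DTBS} with pointwise positivity of the drift. The version in \cite[Theorem 1]{KM}, to which \cite{DTBS} refers, asks for a positive infimum outside each $\eps$-neighbourhood of the consensus subspace. That condition can fail. For $N=2$, $f=\tanh$, $h=\arctan$ and $\x=(a+1,a)$, the distance to the subspace is constant while $\x^{\rm T}\bmu(\x)\to0$ as $a\to\infty$. On this route one must therefore first confine the process to a bounded set. One must then bound the drift on that set, allowing for jumps of $g$ and $h$. In \eqref{eq:delta}, the bound is the minimum of $N-1$ positive numbers, and no boundedness of the states is used.

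\subsection{Two Consequences of the Proof}
First, strict monotonicity of $f$ was used only to obtain \eqref{eq:g}. Theorem \ref{thm:main} thus remains true when \textbf{(A2)} is weakened to the requirement that $f$ be bounded, odd and nondecreasing, with $g(u)>0$ for $u>0$. An example is the hard limiter $f={\rm sign}$ with Cauchy noise of scale $\gamma$, for which $g(u)=(2/\pi)\arctan(u/\gamma)$.

Second, the argument gives an explicit estimate on each path where the noise series converges. With $\eps$, $T$ and $\delta$ as in the proof of Theorem \ref{thm:det}, iterating \eqref{eq:descent} shows that
\[
\max_i|x_i(t)-\theta|\le N\eps\qquad\text{whenever $t\ge T$ and}\quad\delta\sum_{s=T}^{t}\alpha(s)\ge F(T).
\]
The quantities $T$, $\delta$ and $F(T)$ depend on the path.

\section{Conclusions}\label{sec:concl}
The convergence theorem for the RC algorithm, with its bias and mean square error statements, has been proved under the original assumptions \textbf{(A1)}--\textbf{(A5)}. Probability is needed only to show that the weighted noise series converges and to bound its variance. On every path where it converges, the flow across the cut of a best-scoring set drives the nodes to a common limit, which is the initial average plus the accumulated noise per node.

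\begin{thebibliography}{99}
\bibitem{HM} M. Huang and J. H. Manton, ``Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior,'' \emph{SIAM J. Control Optim.}, vol. 48, no. 1, pp. 134--161, 2009.

\bibitem{KM} S. Kar and J. M. F. Moura, ``Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise,'' \emph{IEEE Trans. Signal Process.}, vol. 57, no. 1, pp. 355--369, 2009; arXiv:0711.3915.

\bibitem{DTBS} S. Dasarathan, C. Tepedelenlio\u{g}lu, M. K. Banavar, and A. Spanias, ``Robust consensus in the presence of impulsive channel noise,'' \emph{IEEE Trans. Signal Process.}, vol. 63, no. 8, pp. 2118--2129, 2015. Theorem numbers and comments refer to arXiv:1408.3704 (2014).

\bibitem{JVBSK} D. Jakovetic, M. Vukovic, D. Bajovic, A. K. Sahu, and S. Kar, ``Distributed recursive estimation under heavy-tail communication noise,'' \emph{SIAM J. Control Optim.}, vol. 61, pp. 1582--1609, 2023.

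\bibitem{BJKV} D. Bajovic, D. Jakovetic, S. Kar, and M. Vukovic, ``Tackling heavy-tailed noise in distributed estimation: Asymptotic performance and tradeoffs,'' in \emph{Proc. 32nd Telecommunications Forum (TELFOR)}, 2024; arXiv:2603.20728.

\bibitem{NH} M. B. Nevel'son and R. Z. Has'minskii, \emph{Stochastic Approximation and Recursive Estimation}. Providence, RI: American Mathematical Society, 1973.

\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. New York: Academic Press, 1971, pp. 233--257.

\bibitem{GKSS} L. G\k{a}sieniec, {\L}. Kuszner, P. Spirakis, and G. Stachowiak, ``Cooling noisy population protocols: Vanishing-gain averaging and localisation under persistent errors,'' arXiv:2611.26266, 2026.

\bibitem{KC} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. New York: Springer, 1978.

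\bibitem{LS} L. Lov\'asz and M. Simonovits, ``The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume,'' in \emph{Proc. 31st IEEE Symp. Foundations of Computer Science}, 1990, pp. 346--354.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 11, pp. 2506--2517, 2009.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 1, pp. 214--218, 2013; arXiv:1102.2361.

\bibitem{BBJ} W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, ``Robust distributed consensus using total variation,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 1550--1564, 2016; arXiv:1309.7264.

\bibitem{W} D. Williams, \emph{Probability with Martingales}. Cambridge: Cambridge University Press, 1991.
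\end{thebibliography}
\end{document}
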